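# A Short Convergence Proof for Dynamic Adaptation Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Lopez and Slotine on adaptive control with dynamic adaptation gains. Given an unmatched control Lyapunov function, the theorem says that the state converges if each gain has a positive lower bound and obeys a differential inequality. As in the original proof, the solution must exist for all time with its estimate in the parameter set, the closed-loop velocity must be locally bounded uniformly in time, and the design constants must exceed the squared parameter errors. Our proof integrates the original dissipation inequality once and then estimates the time needed to cross a spherical shell. It dispenses with the boundedness argument, the uniform continuity argument, and Barbalat's lemma. Scalar examples explain the hypotheses and show that convergence can fail under the leakage modification of the gain law.

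## I. Introduction

Unmatched uncertainties act in directions that the control input cannot cancel. A Lyapunov function for such a system usually depends on the parameter estimate, so adaptation adds a term of unknown sign to its derivative. Krstić and Kokotović [1] absorb this term by designing for a modified plant. Lopez and Slotine keep the plant and vary the adaptation rate, first with one common gain [2] and then with one gain per parameter [3]. The convergence theorem for the second method, [3, Thm. 1], is the subject of this note.

The only proof of that theorem known to us is the original one, which follows the same scheme as [2]. It begins with a dissipation inequality whose rate $Q_{\hat\theta}(x)$ depends on the state $x$ and the estimate $\hat\theta$. It then bounds the state, bounds the derivative of $Q_{\hat\theta}(x)$, deduces uniform continuity, applies Barbalat's lemma, and passes from convergence of $Q_{\hat\theta}(x)$ to convergence of $x$. This route has to control the speed of the estimate, which is proportional to gains for which the theorem assumes no upper bound.

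Our contribution is a proof that avoids this detour. It works in the setting that the original proof uses: global solutions with estimates in the parameter set, a local bound on the closed-loop velocity, and design constants larger than the squared parameter errors. The observation is that only a finite amount of dissipation is available, while a state at a given distance from the equilibrium is bound to spend a fixed amount of it, *however the estimate moves*. The proof invokes no convergence lemma. Apart from its decrease condition, it uses only that the Lyapunov function is $C^1$ and nonnegative.

Neither ingredient is new. The dissipation inequality is that of [3]. The crossing-time estimate is the classical annulus argument associated with Marachkov's theorem [4], [5], and it is a relative of the usual proof of Barbalat's lemma (see [6]). Related integral criteria appear in [7], [8], and the survey [9]. The simplification comes from applying the annulus argument to the plant state alone, which makes the intermediate steps of [3] unnecessary.

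*Notation:* The Euclidean norm is $|\cdot|$. The true parameter is $\theta$, its estimate is $\hat\theta$, the error is $\tilde\theta=\hat\theta-\theta$, and $a$ is a generic parameter value. Coordinates are translated so that the desired equilibrium is $x_d=0$.

## II. Problem Formulation

The plant is
$$
\dot x=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the constant vector $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. We write $\tilde\vartheta_i$ for a bound on $|a_i-\theta_i|$ over $a\in\Theta$.

A feedback $u_a(x,t)$ is designed for each $a\in\Theta$, and the input applied is $u_{\hat\theta}$. Thus $\dot x=F(x,\hat\theta,t)$, where
$$
F(x,a,t)=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u_a(x,t).
$$
We make explicit two conditions on which the proof in [3] relies.

**Assumption 1.** The closed-loop solution under consideration exists for all $t\ge0$, and $\hat\theta(t)\in\Theta$. The state, estimates, and gains are locally absolutely continuous in time, and their differential relations hold almost everywhere.

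**Assumption 2.** For each $\varepsilon>0$, the velocity $F(x,a,t)$ is bounded on the shell $\varepsilon\le|x|\le2\varepsilon$, uniformly in $a\in\Theta$ and $t\ge0$.

The proof in [3] uses Assumption 1 when it applies the Lyapunov inequality at $\hat\theta$ and lets $t\to\infty$. Its uniform continuity step uses a velocity bound on all bounded sets, which is stronger than Assumption 2. For a time-invariant $F$ that is continuous away from $x=0$, Assumption 2 is automatic.

## III. Main Results

### A. Overview

We recall the two definitions needed to state the theorem, prove it, and compare the proof with the original. The versions for matched uncertainties and composite adaptation then follow by changing one term.

### B. Unmatched Control Lyapunov Functions

**Definition 1** (cf. [2], [3]). An *unmatched control Lyapunov function* (uclf) is a smooth function $V_a(x,t)\ge0$, positive definite and radially unbounded in $x$, for which there are feedbacks $u_a$ satisfying
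$$
\frac{\partial V_a}{\partial t}+\frac{\partial V_a}{\partial x}^{\!\top}\big[f-\Delta^\top a+Bu_a\big]\le-Q_a(x),\qquad a\in\Theta. \tag{2}
$$
Here $Q_a(x)$ is continuous in $(x,a)$, and it is positive definite and radially unbounded in $x$.

In [3], condition (2) is written with an infimum over $u$. The two forms are equivalent because the left side is affine in $u$. We have also relaxed the requirement on $Q$ from $C^1$ to continuous. From now on, the feedbacks in Section II are ones that satisfy (2).

Radial unboundedness is understood to be uniform in the remaining arguments, as the proof in [3] requires for $V$. Remark 2 covers the case where this uniformity is granted to $V$ alone.

### C. Dynamic Adaptation Gains

**Definition 2** (cf. [3]). An *admissible dynamic adaptation gain* is a function $\gamma:\mathbb R\to(0,\infty)$ with a finite positive derivative and a limit $c>0$ at $-\infty$. Its nominal value is $\bar\gamma=\gamma(0)$.

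Parameter $i$ is adapted with the gain $\gamma_i=\gamma_i(\rho_i(t))$, where $\rho_i$ is a controller state. We use only the resulting bound $\gamma_i\ge c_i>0$.

**Theorem 1** (Lopez and Slotine [3, Thm. 1]). *Let $V$ be a uclf for (1), and let Assumptions 1 and 2 hold. Put $g=\Delta\,\partial V_{\hat\theta}/\partial x$. Suppose that the gains are admissible and that, for $i=1,\dots,p$,*
$$
\dot{\hat\theta}_i=-\gamma_i\,g_i, \tag{3a}
$$
$$
\dot\gamma_i\le-\frac{2\gamma_i^2}{\eta_i-\tilde\theta_i^2}\,\frac{\partial V_{\hat\theta}}{\partial\hat\theta_i}\,\dot{\hat\theta}_i, \tag{3b}
$$
*where the constants satisfy $\eta_i>\tilde\theta_i(t)^2$ for all $t$, as they do if $\eta_i>\tilde\vartheta_i^2$. Then $x(t)\to0$ as $t\to\infty$.*

*Proof.* Write $V(t)$ and $Q(t)$ for the values along the solution, and let $S=\sum_i(\eta_i-\tilde\theta_i^2)/(2\gamma_i)\ge0$. The true velocity is the bracket in (2), taken at $a=\hat\theta$, plus $\Delta^\top\tilde\theta$. Using (2), then (3), then the quotient rule, we get
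$$
\dot V+Q\;\le\;\sum_i\Big(\tilde\theta_ig_i+\frac{\partial V_{\hat\theta}}{\partial\hat\theta_i}\dot{\hat\theta}_i\Big)
\;\le\;\sum_i\Big(-\frac{\tilde\theta_i\dot{\hat\theta}_i}{\gamma_i}-\frac{\eta_i-\tilde\theta_i^2}{2\gamma_i^2}\,\dot\gamma_i\Big)\;=\;\dot S. \tag{4}
$$
Integration gives
$$
V(t)+\int_0^tQ\,ds\;\le\;V(0)+\sum_i\frac{\eta_i}{2c_i}. \tag{5}
$$
Since $V\ge0$, the integral $\int_0^\infty Q\,ds$ is finite.

Fix $\varepsilon>0$. By Definition 1 and compactness of $\Theta$, there is $\mu>0$ with $Q_a(x)\ge\mu$ for all $|x|\ge\varepsilon$ and $a\in\Theta$. Let $L>0$ bound $|F|$ on the shell $\varepsilon\le|x|\le2\varepsilon$. If $|x(t)|\ge2\varepsilon$, the state cannot enter the ball $|x|<\varepsilon$ without crossing this shell, which takes time at least $\varepsilon/L$. Therefore
$$
|x(t)|\ge2\varepsilon\quad\Longrightarrow\quad\int_t^\infty Q\,ds\ge\frac{\mu\varepsilon}{L}. \tag{6}
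$$
The tails of a convergent integral tend to zero, so $|x(t)|<2\varepsilon$ for all large $t$. ∎

*Remark 1 (Comparison with the original proof).* The difference $V-S$ is the Lyapunov-like function of [3], and (4) is its dissipation inequality. The proofs share this part, which is an identity when (2) and (3b) are equalities. The following steps of [3] are removed.

| Step removed | What that step requires |
|---|---|
| $x$ is bounded | Radial unboundedness of $V$ |
| $\dot{\hat\theta}$ is bounded (tacit in [3]) | Bounds on $\gamma_i$ and $\Delta\,\partial V/\partial x$, uniform in time |
| $\dot Q$ is bounded, so $Q(t)$ is uniformly continuous | The two steps above, and $Q\in C^1$ |
| $Q(t)\to0$ | Barbalat's lemma |

The single implication (6) replaces all four steps, and it needs no new estimate. The original proof also needs a velocity bound, to control $\dot Q$, and a lower bound like $\mu$, to pass from $Q\to0$ to $x\to0$. The upper bounds on the gains and on $\partial V/\partial x$ in the second row are not among the hypotheses of [3, Thm. 1]. The proof above shows that they are unnecessary.

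*Remark 2 (Radial unboundedness).* It is enough for either $V$ or $Q$ to be uniformly radially unbounded. The proof used this property only for $Q$. If only $V$ has it, then (5) confines $x$ to a ball $|x|\le R$ with $R\ge\varepsilon$. One then takes $\mu$ to be the minimum of $Q$ on the compact set $\{\varepsilon\le|x|\le R\}\times\Theta$.

*Remark 3 (The constants).* The statement in [3] prints $\eta_i>\tilde\vartheta_i$, without the square. This is evidently a misprint, since the proof there needs $\eta_i-\tilde\theta_i^2>0$ and the simulations use the squared bound. Example 2 shows that the unsquared condition is insufficient.

### D. Matched and Unmatched Uncertainties

Suppose that $u$ in (1) is replaced by $u-\Psi(x,t)^\top\phi$, where $\Psi\in\mathbb R^{q\times m}$ is known and $\phi\in\mathbb R^q$ is an unknown constant.

**Corollary 1** (cf. [3, Thm. 3]). *Keep the hypotheses of Theorem 1, and let $B\Psi^\top$ be bounded on each shell, uniformly in time. Apply*
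$$
u=u_{\hat\theta}+\Psi^\top\hat\phi,\qquad \dot{\hat\phi}=-\Gamma\,\Psi B^\top\frac{\partial V_{\hat\theta}}{\partial x},
$$
*where $\Gamma$ is constant, symmetric, and positive definite. Then $x(t)\to0$.*

*Proof.* Let $\tilde\phi=\hat\phi-\phi$ and $E=\frac12\tilde\phi^\top\Gamma^{-1}\tilde\phi$. The velocity is now $F+B\Psi^\top\tilde\phi$, and the new term contributes $-\dot E$ to $\dot V$. Hence (5) holds with $V+E$ in place of $V$. It follows that $Q$ is integrable and $\tilde\phi$ is bounded. The velocity is therefore still bounded on each shell, and (6) applies. ∎

### E. Composite Adaptation

**Corollary 2** (cf. [3, Prop. 1]). *Theorem 1 remains true if (3a) is replaced by $\dot{\hat\theta}_i=-\gamma_i(g_i+\nu_i)$, where $\tilde\theta^\top\nu\ge0$.*

*Proof.* Now $\tilde\theta^\top g\le-\sum_i\tilde\theta_i\dot{\hat\theta}_i/\gamma_i$, so (4) still holds. ∎

Composite adaptation is the case $\nu=\beta WW^\top\tilde\theta$, where $\beta>0$ and $W^\top\tilde\theta$ is a measured prediction error. Projection onto $\Theta$ in the metric $\operatorname{diag}(\gamma_i)^{-1}$ is covered as well. There $\nu$ is an outward normal to $\Theta$ at $\hat\theta$, and convexity gives $\tilde\theta^\top\nu\ge0$. In both cases (3b) refers to the modified $\dot{\hat\theta}$.

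## IV. Examples

These examples play no part in the proof. They show that Assumption 2 and the square in the condition on $\eta_i$ cannot be dropped, and that global existence is not automatic. They also explain why we give no counterpart of the leakage theorem [3, Thm. 2]. Throughout, $n=m=p=1$, $f=0$, and $B=1$.

**Example 1 (A velocity bound is needed).** This is Massera's construction [10]. Choose a smooth $h:[0,\infty)\to(0,1]$ that equals $1$ at the integers and satisfies $\int_0^\infty h^2\le1$. Take $\Delta=0$, a constant gain, and
$$
u=\frac{\dot h}{h}\,x,\qquad V=\frac{x^2}{h^2}\Big(2-\int_0^th^2\,ds\Big)\ge x^2 .
$$
The ratio $x/h$ is constant along solutions, so (2) holds with $Q=x^2$. Every hypothesis of Theorem 1 holds except Assumption 2, and the solution $x=h$ does not converge to zero.

The other examples share one construction. Let $\Theta=[-1,4]$, $\theta=4$, $\tilde\vartheta=5$, and $\gamma(\rho)=60+e^\rho$. Given a continuous function $G(t)\ge60$, define
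$$
\begin{aligned}
d(t)&=-\frac{\cos t}{G(t)}\,e^{-\frac14\sin2t}, & \Delta&=d(t)\,x,\\
V_a&=\tfrac12x^2e^{a\cos t-\frac14\sin2t}, & u_a&=\big[4d+(a-\sin t)(d+\tfrac12\sin t)\big]x .
\end{aligned} \tag{7}
$$

**Lemma 1.** *The data (7) satisfy Definition 1 and Assumption 2. As long as $\gamma(\rho(t))=G(t)$, the pair $x=1$, $\hat\theta=\sin t$ solves (1) and (3a). Along this solution,*
$$
\frac{\partial V_{\hat\theta}}{\partial\hat\theta}\,\dot{\hat\theta}=\sigma(t):=\tfrac12e^{\frac14\sin2t}\cos^2t\in[0,\tfrac23].
$$

The verification is in the Appendix. Note that $\sigma$ does not depend on $G$.

**Example 2 (The square is needed).** Take $\rho=0$, $G=61$, and $\eta=6>\tilde\vartheta$. Since $\tilde\theta^2\ge9>\eta$, the right side of (3b) is nonnegative. The constant gain therefore satisfies (3b), yet $x\equiv1$.

**Example 3 (Global existence is not automatic).** Take $\eta=26>\tilde\vartheta^2$ and
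$$
G(t)=\max\Big\{60,\;61-2\cdot61^2\int_0^t\sigma\,ds\Big\}.
$$
While $G>60$, the gain $\gamma=G$ satisfies (3b), because $G\le61$ and $\eta-\tilde\theta^2\ge1$. But $G$ reaches $60$ in finite time, and $\rho=\log(G-60)$ then escapes to $-\infty$.

**Example 4 (Leakage).** In [3, Thm. 2], convergence is asserted with (3b) replaced by
$$
\dot\rho=\frac{2\gamma(\rho)^2}{\gamma'(\rho)}\Big[-\lambda\rho+\frac{\bar\gamma}{\eta-\tilde\vartheta^2}\min\{w,0\}\Big],\qquad w=\frac{\partial V_{\hat\theta}}{\partial\hat\theta}\,g. \tag{8}
$$
Fix any $\lambda>0$ and take $\eta=26$. Let $\rho$ solve the scalar equation
$$
\dot\rho=2\gamma(\rho)^2e^{-\rho}\Big[-\lambda\rho-\frac{61\,\sigma(t)}{\gamma(\rho)}\Big],\qquad\rho(0)=0 .
$$
The bracket is negative for $\rho>0$ and positive for $\rho\le-1/\lambda$. Thus $\rho$ stays in $[-1/\lambda,0]$ and exists for all time.

Use this function to define $G(t)=\gamma(\rho(t))$ in (7). Along the solution in Lemma 1 we have $w=-\sigma/G$, so (8) holds. Assumptions 1 and 2 are satisfied and $\eta>\tilde\vartheta^2$, but $x\equiv1$. The leakage theorem therefore needs an additional hypothesis.

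## V. Conclusion

Under Assumptions 1 and 2 and the condition $\eta_i>\tilde\theta_i^2$, all of which the original proof also uses, the dynamic adaptation gain theorem follows from one integration and one crossing-time estimate. The speed of the parameter estimate is never bounded, so composite and projected laws need no separate analysis. We have not addressed how to design a gain law that guarantees global solutions, and Example 3 shows that this is a separate question.

## Appendix

*Proof of Lemma 1.* We have $|d|\le e^{1/4}/60<1/40$ and $x\,\partial V_a/\partial x=2V_a$. Also,
$$
\frac{\partial V_a}{\partial t}=\big(-a\sin t-\tfrac12\cos2t\big)V_a,\qquad
-\Delta a+u_a=\big[d(4-\sin t)+\tfrac12(a-\sin t)\sin t\big]x .
$$
Since $\frac12\cos2t+\sin^2t=\frac12$, the left side of (2) equals
$$
\big[-\tfrac12+2d(4-\sin t)\big]V_a\le-\tfrac14V_a .
$$
For $a\in\Theta$ we have $V_a\ge\frac12e^{-5}x^2$, so Definition 1 holds with $Q=\frac18e^{-5}x^2$.

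The true velocity is $F=(a-\sin t)(d+\frac12\sin t)x$. It satisfies Assumption 2 and vanishes at $a=\sin t$. At $x=1$ and $a=\sin t$,
$$
\frac{\partial V_a}{\partial x}=e^{\frac14\sin2t},\qquad g=-\frac{\cos t}{G},\qquad \frac{\partial V_a}{\partial a}=\tfrac12e^{\frac14\sin2t}\cos t .
$$
When $\gamma=G$, equation (3a) therefore reads $\dot{\hat\theta}=\cos t$, and the formula for $\sigma$ follows. Finally, $\frac12e^{1/4}<\frac23$. ∎
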